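# THE DYNAMIC ALLOCATION INDEX FOR A RARE TARGET

Claude

*Autonomous unpublished manuscript*

A target process is sampled until an observation falls in a given set, an event whose probability $p$ is unknown. Let $r$ be the prior mean of $p$, and let $h$ be the largest number such that $p\ge h$ with probability at least $h$. For a regular exponential family we show that the dynamic allocation (Gittins) index lies within a constant factor of $h$, for all target sets and all log-concave priors on the natural parameter, if and only if the family has bounded skewness. For normal observations with known covariance the factor is independent of the dimension, and in any fixed dimension the index for such priors is found asymptotically as $r\to0$. The index never exceeds $\sqrt r$, and it can equal $r^{1/2+o(1)}$ for the standard normal and exponential target processes. For both of these, more prior information can multiply the learning component, at the same $r$, by an arbitrarily large factor. We also find the least expected search time in an infinitely branching nested normal model, to within a factor depending only on the number of levels.

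*AMS 2020 subject classifications.* 62C10, 62L05, 90C40.

*Key words and phrases.* Gittins index, target process, learning component, log-concave prior, self-concordance.

**1. Introduction.** A chemist looking for one highly active compound may draw candidates from several families. Almost every test fails, but each failure says something about the family it came from. Target processes model this kind of search [Bergman and Gittins (1985); Gittins (1989), Chapters 6 and 7]. The expected number of tests is minimized by sampling the family with the largest dynamic allocation index. Here we ask how large that index is, and how much of it is due to learning.

Let $\theta$ have prior $\Pi$, and given $\theta$ let $X_1,X_2,\ldots$ be independent with distribution $P_\theta$. Write $\Pi_t$ for the posterior after $t$ observations. For a measurable *target set* $A$ put
$$p=p(\theta)=P_\theta(A),\qquad r=\mathbf Ep,\qquad \sigma=\min\{t:X_t\in A\},$$
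and assume $r>0$. The index is
$$\nu=\sup_\tau R_\tau/W_\tau,\qquad R_\tau=P(\sigma\le\tau),\qquad W_\tau=\mathbf E(\sigma\wedge\tau),\tag{1}$$
the supremum being over bounded stopping times $\tau\ge1$. With an unlimited supply of independent processes in state $\Pi$, the least expected search time is $1/\nu$. Taking a single observation from each process gives $1/r$.

Gittins and Wang (1992) called $\nu-r$ the *learning component*. For Bernoulli and normal reward processes they proved that the corresponding quantity decreases with the amount of information when the immediate reward is held fixed. Yu (2011) extended this to exponential families with conjugate priors, and Bayraktar and Wang (2026) obtained related comparisons for general priors. For target processes Gittins and Wang compared states with the same sample mean. As they pointed out, this does not settle the behaviour of the learning component. We shall see that it is quite different.

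For a random variable $Y$ with values in $[0,1]$ let
$$H(Y)=\max\{\lambda\in[0,1]:P(Y\ge\lambda)\ge\lambda\}.$$
This is the Ky Fan distance of $Y$ from zero, and $P\{Y>H(Y)\}\le H(Y)$. Put $h=h(\Pi)=H(p)$, so that $h^2\le r$. Also let
$$g_\lambda(x)=\begin{cases}x-\lambda,&x\le\lambda,\\ 1-\lambda/x,&x>\lambda.\end{cases}$$
This is continuous in $\lambda$, with slope at most $-1$. Hence $\mathbf Eg_\lambda(p)=0$ has a unique root $\nu^*\in(0,1]$, that is,
$$\mathbf E(\nu^*-p)^+=\mathbf E(1-\nu^*/p)^+.\tag{2}$$
The number $\nu^*$ would be the index if the first observation revealed $\theta$. Gutin and Farias (2016) use the same relaxation for reward processes.

THEOREM 1. *For every target process,*
$$r\le\nu\le\nu^*\le\frac{\sqrt r}{2-\sqrt r},\qquad \frac h2\le\nu^*\le2h.$$

PROOF. Taking $\tau=1$ gives $\nu\ge r$. Wald's identity gives $P_\theta(\sigma\le\tau)=p(\theta)\mathbf E_\theta(\sigma\wedge\tau)$, so
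$$R_\tau-\lambda W_\tau=\mathbf E[(p-\lambda)\mathbf E_\theta(\sigma\wedge\tau)].\tag{3}$$
Since $1\le\mathbf E_\theta(\sigma\wedge\tau)\le1/p$, this is at most $\mathbf Eg_\lambda(p)$. Thus $\nu\le\nu^*$.

The arithmetic–geometric mean inequality gives $g_\lambda(x)\le x(1+\lambda)^2/(4\lambda)-\lambda$. Taking expectations at $\lambda=\nu^*$ yields $2\nu^*/(1+\nu^*)\le\sqrt r$, which is the third inequality.

If $\nu^*<h/2$, the right side of (2) is at least $h/2$ and the left side is smaller, a contradiction. If $\nu^*>h$, then (2) gives $(\nu^*-h)(1-h)\le h(1-h)$, so $\nu^*\le2h$. □

Learning can therefore give at most a quadratic saving. The bound $\sqrt r/(2-\sqrt r)$ is attained if $p$ takes only the values $0$ and $\sqrt r$ and each observation reveals which.

Our main result (in Section 2) is a matching lower bound $\nu\ge ch$ for log-concave priors, with a characterization of the exponential families for which it holds. The difficulty is that a process with $p\ge h$ may occur only once in $1/h$ trials, and must then be recognized using a bounded mean number of observations per trial. Section 3 gives exact asymptotics for normal observations and treats the two examples of Gittins and Wang. Section 4 deals with policies and with nested, and hence dependent, processes.

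The closest earlier result known to us is that of Li, Qian and Mou (2026), on maximizing the best of a fixed number of scalar observations with normal tails. Their two-stage procedure asymptotically matches a fully informed searcher whose budget is smaller by a power of a logarithm, and it gains polynomially over blind sampling in a two-level normal model. Our constant-factor bounds lose no logarithm and allow arbitrary target sets. Tests that discard most candidates early are familiar in the search for a rare good arm [e.g., Lai, Poor, Xin and Georgiadis (2011); Grossman and Moshkovitz (2016)]. The idea of applying an isoperimetric inequality to a posterior and then averaging comes from Eldan (2013).

**2. Exponential families.** Suppose $P_\theta$ has density $\exp\{\theta\cdot T(x)-\psi(\theta)\}$ with respect to a fixed measure. We call the family *regular* if $\Theta=\{\psi<\infty\}$ is open in $\mathbb R^d$ and $I(\theta)=\nabla^2\psi(\theta)$ is positive definite. It has *bounded skewness* if, for some $\kappa\ge1$,
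$$|\mathbf E_\theta Y^3|\le\kappa(\mathbf E_\theta Y^2)^{3/2},\qquad Y=u\cdot\{T(X_1)-\nabla\psi(\theta)\},\tag{4}$$
for all $\theta\in\Theta$ and $u\in\mathbb R^d$.

Condition (4) holds for normal distributions with known covariance and for gamma distributions with known shape. It also holds for normal distributions with unknown mean and covariance. In that case $Y$ has the form $\sum\{a_i(Z_i^2-1)+b_iZ_i\}$ with independent standard normal $Z_i$, so its variance is $\sum(2a_i^2+b_i^2)$ and its third moment is $\sum(8a_i^3+6a_ib_i^2)$. The condition fails for the Bernoulli and Poisson families.

A prior on $\Theta$ is *log-concave* if it has a log-concave density on some affine subspace. Since $\psi$ is convex, this property is preserved by sampling.

THEOREM 2. *Consider a regular exponential family.*

(i) *If* (4) *holds, there is $c=c(d,\kappa)>0$ such that, for every target set and every log-concave prior,*
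$$ch\le\nu\le2h.$$

(ii) *For normal observations with unknown mean and known covariance, $c$ may be taken to be an absolute constant.*

(iii) *If the skewness is unbounded, the infimum of $\nu/h$ over target sets and log-concave priors is zero.*

Three lemmas are needed. In them, sampling is imagined to continue past $\sigma$. The first says that a rare set of parameter values can be detected unless a slight enlargement of it is much less rare.

LEMMA 1. *Let $\Pi$ be log-concave, $B\subset B'$ be Borel sets, $w>0$ and $0<\beta<1$. Let $K$ be a convex set determined by $X_1,\ldots,X_t$, with $P_\theta(\theta\notin K)\le\alpha$ for all $\theta$. Suppose that*
$$\theta+\frac w{1+w}(\theta'-\theta)\in B'\qquad\text{whenever }\theta\in B\cap K,\ \theta'\in K.$$
*Then some event $G$ determined by $X_1,\ldots,X_t$ satisfies*
$$P(\theta\in B,G^c)\le(\alpha+\beta^w)\Pi(B'),\qquad P(G)\le2\alpha+2\Pi(B')/\beta.$$

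PROOF. Let $G=\{\Pi_t(B'\cap K)\ge\beta\Pi_t(K)\}$. On $G^c$ the probability measure $\mu=\Pi_t(\cdot\mid K)$ is well defined and log-concave, and $\mu(B')<\beta$. The inequality $\mu((1-a)U+aV)\ge\mu(U)^{1-a}\mu(V)^a$ [Prékopa (1973)], with $U=B\cap K$, $V=K$ and $a=w/(1+w)$, gives
$$\mu(B)\le\mu(B')^{1+w}\le\beta^w\mu(B').$$
Thus $\Pi_t(B\cap K)\le\beta^w\Pi_t(B')$ on $G^c$. Take expectations and add $P(\theta\in B\setminus K)\le\alpha\Pi(B)$ to obtain the first bound.

On $G$, either $\Pi_t(K^c)>1/2$ or $\Pi_t(B')\ge\beta/2$. Markov's inequality gives the second bound. □

The next two lemmas concern a log-concave prior and a function $q(\theta)$ in one of the following cases, where $\Phi$ is the standard normal distribution function.

1. Condition (4) holds and $q=p$.
2. The observations are normal with mean $\theta$ and identity covariance, $0<q<1$, and $\Phi^{-1}(q)$ is 1-Lipschitz.

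The positive constants $c,C$ may change from line to line. They depend only on $d$ and $\kappa$ in case 1, and are absolute in case 2. We make no attempt to optimize them.

LEMMA 2. *Let $\varepsilon,\lambda\in(0,1]$ and $L\ge2+\log(1/\lambda)$, and put $B=\{q\ge\lambda\}$, $B'=\{q\ge\lambda e^{-\varepsilon}\}$. For each integer $s\ge1$ there is an event $G_s$, determined by the first $t_s=\lceil Cs^5\varepsilon^{-2}\rceil$ observations, such that*
$$P(\theta\in B,G_s^c)\le2e^{-s}\Pi(B'),\qquad P(G_s)\le2e^{-s}+4e^{L/s}\Pi(B').\tag{5}$$

PROOF. Put $\beta=e^{-L/s}/2$.

*Case* 1. Write $\|u\|_\theta^2=u^{\mathsf T}I(\theta)u$ and $\rho=1/(2\kappa)$. Condition (4) says that $\psi$ is self-concordant, and $\psi$ tends to infinity at boundary points of $\Theta$ by Fatou's lemma. Theorem 2.1.1 of Nesterov and Nemirovskii (1994) therefore shows that $\|u\|_\theta\le\rho$ implies
$$\theta+u\in\Theta,\qquad \tfrac12I(\theta)\le I(\theta+u)\le2I(\theta).\tag{6}$$
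For such $u$, the function $k(u)=\psi(\theta+u)-\psi(\theta)-u\cdot\nabla\psi(\theta)$ satisfies
$$\tfrac14\|u\|_\theta^2\le k(u)\le\|u\|_\theta^2.\tag{7}$$
With $Y$ as in (4) and $0\le v\le1$, Jensen's inequality gives
$$\begin{aligned}p(\theta+vu)&=e^{-k(vu)}p(\theta)\,\mathbf E_\theta(e^{vY}\mid A)\\&\ge e^{-k(vu)}p(\theta)\{\mathbf E_\theta(e^{-Y}\mid A)\}^{-v}\\&\ge e^{-k(vu)-vk(-u)}p(\theta)^{1+v}\ \ge\ p(\theta)\{p(\theta)/e\}^v.\end{aligned}$$
Taking $v=\varepsilon/L$, we find that
$$\theta\in B,\quad\|\theta'-\theta\|_\theta\le\rho\varepsilon/L\quad\Longrightarrow\quad\theta'\in B'.\tag{8}$$

For $D\le\rho$ let $K=\{\theta':\|\theta'-\hat\theta\|_{\hat\theta}\le D\}$, where $\hat\theta$ is the maximum likelihood estimate from $t$ observations. Let $K$ be empty if $\hat\theta$ does not exist. Put $Z=I(\theta)^{-1/2}\{\bar T-\nabla\psi(\theta)\}$, where $\bar T$ is the sample mean of $T$.

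If $|Z|<D/8$, then by (7) the likelihood at $\theta+u$ is less than that at $\theta$ whenever $\|u\|_\theta=D/2$. By concavity of the log-likelihood, $\hat\theta$ then exists and $\|\hat\theta-\theta\|_\theta<D/2$, so $\theta\in K$ by (6). Chernoff's bound and (7), applied to each coordinate of $Z$, now give
$$P_\theta(\theta\notin K)\le2d\exp\{-tD^2/(256d)\}.$$
By (6) we also have $\|\theta'-\theta\|_\theta\le3D$ for any $\theta,\theta'\in K$.

Choose $D=\rho\varepsilon/(3s^2)$, $w=s^2/L$ and $t=t_s$. By (8), Lemma 1 applies with $\alpha=e^{-s}$. Since $\beta^w\le e^{-s}$, this proves (5).

*Case* 2. The function $m=(\log\Phi)'$ is decreasing. The usual normal tail bounds give
$$m(\Phi^{-1}(x))\le C\sqrt{1+\log(1/x)}\quad(0<x<1),$$
$$m(\Phi^{-1}(x))\ge c\sqrt{\log(1/x)}\quad(0<x\le\tfrac12).$$
The first of these shows that
$$B'\text{ contains the }\delta\text{-neighbourhood }B^\delta\text{ of }B,\qquad\delta=c\varepsilon L^{-1/2}.\tag{9}$$
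The density of $\Pi_t$ is $e^{-t|\theta|^2/2}$ times a log-concave function. For such measures the isoperimetric inequality of Bakry and Ledoux (1996) gives
$$\Phi^{-1}(\Pi_t(B^\delta))\ge\Phi^{-1}(\Pi_t(B))+\delta\sqrt t.$$
Take $t=t_s$ and $G_s=\{\Pi_t(B')\ge\beta\}$. On $G_s^c$,
$$\Pi_t(B)\le\Pi_t(B')\exp\{-\delta\sqrt t\,m(\Phi^{-1}(\beta))\}\le\Pi_t(B')e^{-c\varepsilon\sqrt{t/s}}\le e^{-s}\Pi_t(B').$$
Taking expectations gives the first part of (5), and Markov's inequality gives the second. □

The essential feature of Lemma 2 is that $t_s$ does not depend on $L$.

LEMMA 3. *There is a constant $c_0\in(0,1)$, depending only on $d,\kappa$ in case 1 and absolute in case 2, with the following property. If $h=H(q)$, there are a bounded stopping time $\tau\ge1$ and an event $G$ determined at time $\tau$ such that*
$$P(G)\ge c_0h\,\mathbf E\tau,\qquad \Pi_\tau(q\ge e^{-2}h)\ge c_0\ \text{ on }G.$$

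PROOF. Put $\lambda_0=h$ and $\lambda_{j+1}=\lambda_j\exp(-2^{-j})$, so that every $\lambda_j\ge e^{-2}h$. Let $J$ be the first $j$ for which $\Pi(q\ge\lambda_{j+1})\le16\,\Pi(q\ge\lambda_j)$. It exists because probabilities are bounded.

Apply Lemma 2 with $\lambda=\lambda_J$, $\varepsilon=2^{-J}$ and $L=5+\log(1/h)$. Writing $b=\Pi(B)$, we have $\Pi(B')\le16b$ and $b\ge16^Jh=h\varepsilon^{-4}$. In particular,
$$\varepsilon^{-2}\le\min(b/h,\ h^{-1/2}).\tag{10}$$

Let $S=\lceil L\rceil$, and examine $G_5,\ldots,G_S$ in turn. Put $\tau=t_s$ if $G_s$ is the first to fail, and $\tau=t_S$ on the event $G^*$ that none fails. By (5),
$$P(\theta\in B,G^*)\ge b-32b\sum_{s\ge5}e^{-s}\ge b/2,\qquad P(G^*)\le P(G_S)\le200b.$$
Let $G=G^*\cap\{\Pi_\tau(B)\ge1/800\}$. Then $P(\theta\in B,G^*\setminus G)\le b/4$, so $P(G)\ge b/4$. Finally, by (5) and (10),
$$\mathbf E\tau\le t_5+\sum_{s=5}^{S-1}t_{s+1}P(G_s)\le C\varepsilon^{-2}(1+L^6h^{-1/5}b)\le Cb/h,$$
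since $L^6h^{3/10}$ is bounded. □

PROOF OF THEOREM 2(i) AND (ii). For (ii) we may take the covariance to be the identity and exclude the trivial case $p\equiv1$. The Neyman–Pearson lemma gives
$$P_{\theta'}(A)\ge\Phi\{\Phi^{-1}(P_\theta(A))-|\theta'-\theta|\},\tag{11}$$
so case 2 applies with $q=p$.

In either case take $\tau$ and $G$ from Lemma 3, and let $\tau'=\tau+\lceil1/h\rceil\mathbf 1_G$. Then
$$R_{\tau'}\ge c_0\{1-\exp(-e^{-2})\}P(G),\qquad W_{\tau'}\le(c_0^{-1}+2)P(G)/h.$$
Hence $\nu\ge R_{\tau'}/W_{\tau'}\ge ch$. The upper bound is part of Theorem 1. □

PROOF OF THEOREM 2(iii). Suppose that $\nu\ge c_1h$ for all target sets and log-concave priors, where $c_1>0$. We shall deduce (4). All constants in this proof depend only on $c_1$. Fix first $y\ge1$, and then $\eta\in(0,1]$, so that
$$2e(ey^{-1/3}+2y\eta)<c_1.\tag{12}$$

Fix $\theta$ and $u\ne0$. Write $P_s$ for $P_{\theta+su}$, let $Y$ be as in (4), and put $k(s)=\log\mathbf E_0e^{sY}$. The function $sk'(s)$ increases continuously from $0$ to infinity as $s$ moves from $0$ to either end of its domain. We may therefore rescale $u$ so that
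$$\max\{2k'(2),-2k'(-2)\}=\eta.$$
Then $0\le k\le\eta$ on $[-2,2]$. For $s,s'\in[0,2]$, the Kullback–Leibler divergence between $P_s$ and $P_{s'}$ is at most $(s-s')\{k'(s)-k'(s')\}\le\eta$.

We claim that, for every set $A$,
$$x=P_1(A)\le1/(4y)\quad\Longrightarrow\quad P_0(A)\ge x^{4/3}.\tag{13}$$
Suppose this fails for some $A$. Since $\log P_s(A)+k(s)$ is convex,
$$P_s(A)\le e\,x^{1+(1-s)/3}\quad(0\le s\le1),\qquad P_s(A)\ge x/e\quad(1\le s\le2).$$
Take $A$ as the target, and give $s$ the log-concave density proportional to $x^s$ on $[0,2]$. Then $P(s\ge1)=x/(1+x)$, so $h\ge x/e$.

For a bounded $\tau$ put $\pi(s)=P_s(\sigma\le\tau)$. Squared Hellinger distance is at most Kullback–Leibler divergence. Applying this to the sample stopped at $\sigma\wedge\tau$ gives
$$\{\sqrt{\pi(s)}-\sqrt{\pi(s')}\}^2\le\eta\,\mathbf E_{s'}(\sigma\wedge\tau).$$
Thus $\pi(s)\le2\pi(s')+2\eta\,\mathbf E_{s'}(\sigma\wedge\tau)$, and averaging over $s'$ yields
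$$\pi(s)\le2R_\tau+2\eta W_\tau.\tag{14}$$
Define $a\in(0,1]$ by $x^a=xy$. Then $P(s>a)\le xy$, and $P_s(A)\le exy^{-1/3}$ for $s\le a$. Use Wald's identity for $s\le a$ and (14) for $s>a$ to obtain
$$R_\tau\le exy^{-1/3}W_\tau+xy(2R_\tau+2\eta W_\tau).$$
As $xy\le1/4$ and $x\le eh$, it follows from (12) that $\nu<c_1h$. This contradiction proves (13).

Now take $A=\{\Lambda>z\}$, where $\Lambda=dP_1/dP_0=e^{Y-k(1)}$. Here $x\le\mathbf E_1\Lambda/z\le e/z$ and $P_0(A)\le x/z$. Thus (13) gives $P_1(\Lambda>z)\le z^{-3}$ for $z\ge4ey$, and so $\mathbf E_0\Lambda^3=\mathbf E_1\Lambda^2\le C$. The same argument applies to $-u$, and therefore $\mathbf E_0e^{3|Y|}\le C$.

In particular $\mathbf E_0|Y|^3$ and $\mathbf E_0Y^4$ are bounded above. By the scaling of $u$ and two applications of Hölder's inequality,
$$\eta/2\le\mathbf E_0(|Y|e^{2|Y|})\le C(\mathbf E_0|Y|^3)^{1/3}\le C(\mathbf E_0Y^2)^{1/6}.$$
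Hence $\mathbf E_0Y^2$ is bounded below, and (4) follows. □

*Note.* Some condition on the prior is necessary. For $N(\theta,1)$ observations and $A=[0,\infty)$, put mass $x=\Phi(-b)$ at $-b$ and the rest at $-b-b^{-1/2}$. Then $h\ge x$. As $b\to\infty$ the second point has $p=o(x)$, and (14) holds with $\eta=1/(2b)$. Thus $R_\tau\le o(x)W_\tau+x(2R_\tau+W_\tau/b)$, and $\nu/h\to0$.

**3. Normal and exponential target processes.** For normal observations of fixed dimension the constant factor can be removed when the target is rare.

THEOREM 3. *For normal observations of fixed dimension $d$, with unknown mean and known covariance, $\nu/\nu^*\to1$ as $r\to0$, uniformly over target sets and log-concave priors.*

PROOF. Take the covariance to be the identity. Put $L=\log(1/\nu^*)$, which tends to infinity by Theorem 1. Fix $\varepsilon\in(0,1/4)$, and let
$$\lambda_i=(1-i\varepsilon)\nu^*,\qquad B_i=\{p\ge\lambda_i\},\qquad i=0,1,2,3.$$
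By (9), $B_{i+1}$ contains the $\delta$-neighbourhood of $B_i$ for large $L$, where $\delta=c\varepsilon L^{-1/2}$.

Given an event $G$ determined by $X_1$, define $\tau$ as follows. Stop after $X_1$ unless $G$ occurs. If it does, take $t=\lceil L^3\rceil$ more observations, with mean $\bar X$. Stop then unless $\bar X\in B_2$, in which case take a final $\lceil(\nu^*)^{-2}\rceil$ observations. We have
$$P_\theta(|\bar X-\theta|\ge\delta)\le2d\,e^{-t\delta^2/(2d)}=o\{(\nu^*)^2\}.$$
Consequently $\gamma(\theta)=(p-\lambda_3)\mathbf E_\theta(\sigma\wedge\tau)$ satisfies, uniformly in $\theta$,
$$\begin{aligned}\gamma&\ge g_{\lambda_3}(p)-\nu^*\{tP_\theta(G)+o(1)\}&&\text{off }B_3,\\ \gamma&\ge p-\lambda_3\ge0&&\text{on }B_3,\\ \gamma&=g_{\lambda_3}(p)P_\theta(\sigma\le\tau)\ge g_{\lambda_3}(p)-P_\theta(G^c)-o(\nu^*)&&\text{on }B_1.\end{aligned}\tag{15}$$
By (3), it suffices to choose $G$ so that $\mathbf E\gamma>0$, for then $\nu>\lambda_3$.

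If $\Pi(B_1)\ge L^4\nu^*$, let $G$ be the sure event. Since $g_{\lambda_3}(p)\ge2\varepsilon$ on $B_1$, for large $L$ we have
$$\mathbf E\gamma\ge\{2\varepsilon-o(1)\}L^4\nu^*-(t+2)\nu^*>0.$$

Otherwise apply Lemma 1 to the single observation $X_1$, with $B=B_0$, $B'=B_1$ and $K$ the ball of radius $\log L$ about $X_1$. Take $w=\delta/(2\log L)$ and $\beta=\sqrt{\nu^*}$. Both $\alpha$ and $\beta^w$ are $O(L^{-5})$, so
$$P(\theta\in B_0,G^c)=o(\nu^*),\qquad tP(G)=o(1).$$
Use the three lines of (15) on $B_3^c$, $B_3\setminus B_0$ and $B_0$, respectively. In each case the leading term is at least $g_{\nu^*}(p)+3\varepsilon\nu^*$. Hence $\mathbf E\gamma\ge3\varepsilon\nu^*-o(\nu^*)>0$. □

Below, $a\asymp b$ means that $a/b$ lies between two positive constants.

EXAMPLE 1 (The normal target process). Let the observations be $N(\theta,1)$, the target $[0,\infty)$ and the prior $N(\Sigma/n,1/n)$, where $n>0$. Then $p=\Phi(\theta)$ and $\Pi\{p\ge\Phi(z)\}=\Phi\{\sqrt n(\Sigma/n-z)\}$. Therefore
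$$r=\Phi\Big(\frac\Sigma{\sqrt{n^2+n}}\Big),\qquad h=\Phi\Big(\frac\Sigma{n+\sqrt n}\Big).$$
By Theorem 2, $\nu\asymp h$ over the whole state space. Moreover, uniformly in $n$ as $r\to0$,
$$\nu\sim(1+\sqrt n)^{-1/(1+\sqrt n)}\,\Phi\Big(\frac\Sigma{n+\sqrt n}\Big).\tag{16}$$

To prove (16), it is enough by Theorem 3 to evaluate $\nu^*$ along sequences with $\sqrt n\to\omega\in[0,\infty]$. Write $h=\Phi(-a)$. For fixed $x>0$,
$$Q(x):=\Pi(p>hx)=\Phi\{-a-\sqrt n(\log x+o(1))/a\},$$
$$h^{-1}\mathbf Eg_{hx}(p)=\int_1^\infty\frac{Q(xu)}{hu^2}\,du-\int_0^x\{1-Q(u)\}\,du.$$
If $\omega<\infty$, then $Q(x)/h\to x^{-\omega}$. By dominated convergence the last expression tends to $x^{-\omega}/(1+\omega)-x$, whose zero is $(1+\omega)^{-1/(1+\omega)}$. If $\omega=\infty$, then $Q(x)/h$ tends to infinity for $x<1$ and to zero for $x>1$, so $\nu^*/h\to1$. This proves (16).

For fixed $n$ it follows that
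$$\nu-r=r^{\,(1+n)/(1+\sqrt n)^2+o(1)}\qquad(r\to0).\tag{17}$$
The exponent is unchanged when $n$ is replaced by $1/n$, and its minimum is $1/2$, at $n=1$. Thus if $n<n'\le1$, the better known process has the larger learning component at the same small $r$, by a factor tending to infinity. If $1\le n<n'$, the order is the opposite one.

EXAMPLE 2 (The exponential target process). Let the observations have density $\theta e^{-\theta x}$, let the target be $[1,\infty)$, and let the prior be gamma with shape $n\ge1$ and rate $\Sigma$. Then $p=e^{-\theta}$ and $r=\{\Sigma/(1+\Sigma)\}^n$. Theorem 2 gives $\nu\asymp h$ with absolute constants, where
$$h=\frac1{\Gamma(n)}\int_0^{\Sigma\log(1/h)}x^{n-1}e^{-x}\,dx.$$
Fix $n$ and let $r\to0$. Since $\Sigma^n\sim r$ and $r/2\le h\le\sqrt r$, we obtain
$$\nu-r\asymp r\{\log(1/r)\}^n,\tag{18}$$
with constants depending on $n$. For *every* pair $1\le n<n'$, the better known process therefore has the larger learning component once the common value of $r$ is small enough. This reverses the order that holds for reward processes.

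The exponent $1/2$ is attained here too. Let $\Sigma\approx0.255$ solve $(1+\Sigma)\log(1+1/\Sigma)=2$, and let $n\to\infty$. The distribution $r^{-1}e^{-\theta}\Pi(d\theta)$ is gamma with mean $y=n/(1+\Sigma)=\frac12\log(1/r)$, and it gives mass at least $c/\sqrt n$ to $[y-1,y]$. Hence
$$\Pi(p\ge\sqrt r)=\Pi(\theta\le y)\ge c\sqrt{r/n},$$
and $\nu=r^{1/2+o(1)}$.

*Note.* The myopic policy, which samples the process with the largest current $r$, misses these gains. Take an unlimited supply of the processes of Example 1, with $n$ fixed and $r=\Phi(-b)\to0$. Constants here may depend on $n$. Put $f(x)=\sqrt{x^2+x}$. The policy keeps a process as long as
$$\sum_{i\le t}(X_i+b)\ge-b\{f(n+t)-f(n)-t\}.$$
For $t\ge1$ the expression in braces is at least some $c_n>0$, since $f'>1$. For $\theta$ in $U=[-b+1/b,-b+2/b]$, the exponential martingale bound shows that the inequality holds forever with probability at least $1-e^{-2c_n}$. Also $p\le Cr$ on $U$, so Wald's identity gives $W\ge c\,\Pi(U)/r$ for this rule. The normal tail estimate $\Pi(\theta>-b)\le C\,\Pi(U)$ then gives
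$$R\le\Pi(\theta>-b)+rW\le CrW.$$
The expected search time $W/R$ is thus at least $c/r$, whereas for $n=1$ the optimum is $r^{-1/2+o(1)}$.

**4. Alternative and nested processes.** Theorem 2 yields a policy which needs no dynamic programming. Select a process with the largest current $h$, sample it up to the time $\tau'$ constructed from its current state in the proof of Theorem 2, and repeat until the target is reached. Call this the *screening policy*.

THEOREM 4. *Consider finitely many independent target processes with log-concave priors, each covered by Theorem* 2(i) *or* (ii)*, and let $c$ be a common constant from its proof. The expected search time of the screening policy is at most $2/c$ times the minimum, whatever the number of processes.*

PROOF. We adapt the argument of Weber (1992) and Dumitriu, Tetali and Winkler (2003). Generate each process in full, and put
$$M_i=\max_{0\le t<\sigma_i}1/h(\Pi_{i,t}),\qquad M=\min_iM_i.$$
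Under any policy let $N_i\le\sigma_i$ be the number of observations from process $i$. Given the other sequences and any randomization, $N_i$ is a stopping time for process $i$.

Let $0=s_0<s_1<\cdots$ be the times at which $h(\Pi_{i,t})$ reaches a new strict minimum. On $\{s_j<N_i\}$, apply $\nu\le2h$ to the state at $s_j$, stopping at $s_{j+1}\wedge N_i$. Truncation justifies the use of an unbounded stopping time. If the target is reached in this stretch, then $M_i=1/h(\Pi_{i,s_j})$. Summing over $j$ gives
$$\mathbf EN_i\ge\tfrac12\mathbf E[M_i;\,N_i=\sigma_i].$$
Summing over $i$, every policy has expected search time at least $\frac12\mathbf EM$.

Under the screening policy, suppose a run starts when the largest value of $h$ is $h'$. Its conditional expected length is at most $1/(ch')$ times the conditional probability that it ends the search. The expected search time is therefore at most $c^{-1}$ times the expected value of $1/h'$ for the final run. At every time before completion $1/h'\le M_i$ for all $i$, so this is at most $c^{-1}\mathbf EM$. □

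Families of compounds may themselves be grouped into larger families. The processes are then dependent, and the index theorem no longer applies, but Lemma 3 still does.

Take a rooted tree of depth $\ell\ge1$ in which every vertex other than a leaf has countably infinitely many children. The root has value $0\in\mathbb R^d$. The value $\theta_v$ of a vertex $v$ at depth $j$ is that of its parent plus an independent copy of $\xi_j\sim N(0,V_j)$, where $V_j$ is known and positive definite. Only leaves can be observed. Let $N^*$ be the least expected number of observations needed to find a leaf with value in $A$, and suppose that each leaf has probability $r\in(0,1)$ of lying in $A$. Define
$$h_\ell=\mathbf 1_A,\qquad h_{j-1}(\theta)=H\{h_j(\theta+\xi_j)\},\qquad h=h_0(0).$$

THEOREM 5. *In the nested normal model there is an absolute constant $C$ such that, for every dimension, target set and choice of covariances,*
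$$\frac1{\ell h}\le N^*\le\frac{C^\ell}h.$$

PROOF. Call a vertex $v$ at depth $j$ *good* if $h_j(\theta_v)>h$. The root is not good, and a leaf in $A$ is good. Given the value of a vertex which is not good, a new child is good with probability at most $h$. Suppose each observation also reveals the values of all ancestors of the leaf. Until a good vertex appears, each observation reveals one with conditional probability at most $\ell h$. This proves the lower bound.

For $j<\ell$ put $U_j=V_{j+1}+\cdots+V_\ell$ and $z_j=\Phi^{-1}(h_j)$, and write $|u|_V^2=u^{\mathsf T}V^{-1}u$. We claim that $z_j$ is 1-Lipschitz for $|\cdot|_{U_j}$. For $j=\ell-1$ this is (11). Assume it for $j$, and let $y=|u|_{U_{j-1}}$. Split $u$ into
$$u'=V_jU_{j-1}^{-1}u,\qquad u''=U_jU_{j-1}^{-1}u,\qquad\text{so that}\quad|u'|_{V_j}^2+|u''|_{U_j}^2=y^2.$$
If $z=z_{j-1}(\theta)$, then $P\{z_j(\theta+\xi_j)\ge z\}\ge\Phi(z)$. The inductive hypothesis and (11) give
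$$P\{z_j(\theta+u+\xi_j)\ge z-y\}\ge P\{z_j(\theta+u'+\xi_j)\ge z\}\ge\Phi(z-y).$$
Hence $z_{j-1}(\theta+u)\ge z-y$, proving the claim.

Let $v$ be at depth $j<\ell$. Given $\theta_v$, leaves reached through distinct new children of $v$ are independent $N(\theta_v,U_j)$ variables, and are independent of the earlier data. The posterior of $\theta_v$ is always normal. After a linear transformation, case 2 of Lemma 3 therefore applies to $v$ with $q=h_j$. We call this *screening* $v$.

Put $a_j=(e^{-2}c_0/2)^j$. Call $v$ *promising* when the posterior probability $\pi$ of $\{h_j(\theta_v)\ge a_jh\}$ is at least $c_0$. The root is promising. Given a promising $v$ at depth $j\le\ell-2$, screen new children of $v$ in turn. Stop when the event $G$ of Lemma 3 occurs, which we call success, or when a screening ends with $\pi<c_0/2$.

While $\pi\ge c_0/2$, a new child $v'$ has $H\{h_{j+1}(\theta_{v'})\}\ge c_0a_jh/2$ under the current posterior. By Lemma 3, success makes $v'$ promising. The lemma also bounds the expected cost of each screening by $2/(c_0^2a_jh)$ times its probability of success. There is at most one success, so the whole phase has expected cost at most $2/(c_0^2a_jh)$. Since $\pi$ is a martingale in $[0,1]$ starting at or above $c_0$, the phase succeeds with probability at least $c_0/2$.

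Descend in this way from the root, abandoning the attempt if a phase fails. At a promising vertex of depth $\ell-1$, observe $\lceil1/(a_{\ell-1}h)\rceil$ new leaves. One of them lies in $A$ with probability at least $c_0(1-e^{-1})$. An attempt thus has expected cost at most $C^\ell/h$ and succeeds with probability at least $C^{-\ell}$. Attempts using new children of the root are independent, and repeating them gives the upper bound. □

The definition of $h$ gives $r\ge h^\ell$, so $N^*\ge r^{-1/\ell}/\ell$. For scalar values with $V_j=v_j^2$, $v_j>0$, and $A=[b,\infty)$, repeating the calculation of Example 1 gives
$$h=\Phi\Big(\frac{-b}{v_1+\cdots+v_\ell}\Big),\qquad\text{whereas}\qquad r=\Phi\Big(\frac{-b}{\sqrt{v_1^2+\cdots+v_\ell^2}}\Big).$$
Thus standard deviations add under optimal search, where variances add under blind search. An analogous integral of standard deviations is the algorithmic threshold found by Addario-Berry and Maillard (2020) for deep binary trees with observable internal vertices.

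**5. A related conjecture.** For the normal target process, (17) shows that if $1\le n<n'$ and the common value of $r$ is small enough, the less well known process has the larger learning component. We conjecture that the learning component is nonincreasing in $n\ge1$ for every fixed $r$. By (17), the bound $1$ cannot be lowered, and by (18) no fixed bound would do for the exponential target process. Our estimates are not precise enough to decide the conjecture.
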